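# The Cost in Neurons of Removing the Time-Varying Threshold from a Recurrent Neural Network for Linear Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies sigmoid networks of the form introduced by Wang: the weights are fixed, symmetric, and negative semidefinite, and the problem data enter affinely through the thresholds. With a suitably decaying threshold, $n$ neurons solve a linear program in $n$ variables exactly. For an explicit family with a $0,\pm1$ constraint matrix, in which both costs and right-hand sides vary, the smallest exact network with constant thresholds is proven to have $\Theta(n^2)$ neurons. For every integer constraint matrix and bounded set of feasible data, an exact network with constant thresholds is constructed whose size is polynomial in $n$ and the bit length of the matrix. For minimum-cost perfect matching, polynomially many neurons suffice with a decaying threshold and exponentially many are needed without one, if the network must be correct from every initial state and for tied costs. Only neurons are counted; weight magnitudes and settling times are unrestricted.**

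## I. Introduction

A linear programming circuit is most useful when it can be wired once and then applied to many problems. The constraint matrix is stored in the resistors, while the costs and right-hand sides arrive as input signals. A basic measure of such a circuit is the number of neurons it needs to return exact solutions.

Tank and Hopfield [1] and Kennedy and Chua [2] let the state descend a fixed smooth penalty function, and such penalties are in general not exact [3]. Later time-invariant circuits obtain exact equilibria with linearly many units by changing the architecture. Zhang and Constantinides [4] couple variable neurons and multiplier neurons antisymmetrically. Xia and Wang [5] penalize the duality gap, which puts the data into the weights. Forti et al. [6] add a layer of nonsmooth constraint neurons.

Wang [7] keeps a single layer of sigmoid neurons with symmetric negative semidefinite weights, and instead lets the cost term of the threshold decay. This raises two questions. Can hidden neurons take the place of the decaying term? If so, how many are needed? We know of no earlier exact time-invariant network of this form for general linear programs, and of no superlinear lower bound on its size.

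The closest results concern continuous maps. Hempel et al. [8] represent continuous piecewise affine maps by parametric convex programs. Scellier and Mishra [9] approximate feedforward rectifier networks by resistive networks. Hertrich and Loho [10] bound the size of monotone feedforward networks from below by extension complexity. Recently, exact polynomial-size rectifier networks were obtained for the optimal value over integral polytopes that admit polynomial-time optimization [11]. These results do not answer the questions above, because an optimal solution is a discontinuous function of the costs. Moreover, the optimal value is not piecewise linear when costs and right-hand sides vary together.

This paper answers both questions for networks of Wang's form. For an explicit family, removing the decaying term raises the number of neurons from $n$ to $\Theta(n^2)$ (Theorem 3). For any integer matrix and bounded feasible data, the term can be removed at polynomial cost (Theorem 4). For perfect matching, whose constraints are exponentially many, the cost is exponential when all ties and initial states must be handled (Theorem 5). The lower bounds are independent of the constructions in Section IV. The quadratic one rests on the fact that a single set of neurons must account for all jumps of the steady state near a given input.

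## II. Problem Statement

Consider the linear program

$$\text{minimize}\quad c^Tx, \tag{1}$$

$$\text{subject to}\quad Ax=b, \tag{2}$$

$$0\le x_i\le 1,\qquad i=1,\ldots,n. \tag{3}$$

In a *family* of such programs, $A$ is fixed, and $b$ and $c$ are affine functions of a real data vector $p$ that ranges over a bounded set $\mathcal D$. Every member is assumed feasible. We write $t_+=\max(t,0)$.

The main example is the *quantile family*. For $k\ge2$, it has $n=4k+1$ variables $x_0,x_i^+,x_i^-\in[0,1]$ and reads

$$\text{minimize}\quad \sum_{i=1}^k2^{i-1}x_i^++\sum_{j=1}^k(\gamma_j-\gamma_{j-1})x_{k+j}^-, \tag{4}$$

$$\text{subject to}\quad x_0-x_i^++x_i^-=b_i,\qquad i=1,\ldots,2k, \tag{5}$$

where $\gamma_0=0$. Put $r_j=b_{k+j}$. The data $p=(b,\gamma)$ range over the polytope $\mathcal D_k$ given by

$$b\in[0,1]^{2k},\quad r_1\ge\cdots\ge r_k,\quad \gamma_j-\gamma_{j-1}\ge\tfrac12,\quad \gamma_k\le2^k-\tfrac32. \tag{6}$$

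The cheapest feasible point with $x_0=f$ is

$$x_i^+=(f-b_i)_+,\qquad x_i^-=(b_i-f)_+. \tag{7}$$

Its cost $\phi(f)$ is convex and piecewise linear, with a breakpoint at every $b_i$. The right derivative is

$$\phi'(f)=m(f)-\gamma_{J(f)},\qquad m(f)=\sum_{i\le k,\ b_i\le f}2^{i-1},\qquad J(f)=\#\{j:r_j>f\}. \tag{8}$$

It is negative for $f<0$ and positive for $f\ge1$. Hence the optimal values of $x_0$ are the unconstrained minimizers of $\phi$, which are weighted quantiles of the $b_i$.

We use Hoffman's bound [12]: if $Gz\le h$ is solvable, the distance from any $z$ to the solution set is at most $C\|(Gz-h)_+\|_1$, where $C$ depends only on $G$. Two applications show that the optimal set of a linear program with fixed matrix and cost, where nonempty, is a Lipschitz function of the right-hand side in the Hausdorff metric.

## III. Network Configuration

A *network* has $N\ge n$ neurons and the state equations

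$$\dot u(t)=Wv(t)+\theta(p)-\beta(t)\psi(p), \tag{9}$$

$$v_i(t)=\frac1{1+\exp[-u_i(t)]},\qquad i=1,\ldots,N. \tag{10}$$

The real matrix $W$ is symmetric, negative semidefinite, and independent of $p$. The vectors $\theta$ and $\psi$ are affine in $p$, and $\beta(t)=1/(1+t)$. The gain and range of the sigmoid have been scaled to one.

The network is *time-invariant* if $\psi=0$. It is *exact* for a family if its first $n$ states converge to an optimal solution for every $p\in\mathcal D$ and every $u(0)$.

The choice in [7] is $N=n$, $W=-A^TA$, $\theta=A^Tb$, and $\psi=c$, up to scale factors. An exponential decay is used there, but it is too fast for exactness. Indeed, for the single constraint $x_1+x_2=1$, any integrable $\beta$ keeps $u_1-u_2$ bounded, so the state cannot approach a vertex. With $\beta(t)=1/(1+t)$, the same $n$ neurons are exact by Theorem 1 below.

Define the energy

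$$E(v;p)=-\tfrac12v^TWv-\theta(p)^Tv, \tag{11}$$

and let $S(p)$ be its set of minimizers on $V=[0,1]^N$. For $z\in S(p)$, put $\sigma=Wz+\theta(p)$. Then

$$E(v;p)-E(z;p)=-\sigma^T(v-z)-\tfrac12(v-z)^TW(v-z), \tag{12}$$

and both terms on the right are nonnegative on $V$. Therefore

$$S(p)=\{v\in V:\ Wv=Wz,\ \sigma^Tv=\sigma^Tz\}. \tag{13}$$

In particular, $\sigma=\sigma(p)$ does not depend on the choice of $z$. It is continuous in $p$, since $V$ is compact and $S$ has a closed graph. Every minimizer has $v_i=1$ where $\sigma_i>0$ and $v_i=0$ where $\sigma_i<0$.

## IV. Circuit Realization

This section shows how hidden neurons can compute thresholds for other neurons without being disturbed by the symmetric feedback.

A *program* computes real *signals* from $p$ by a sequence of steps of two kinds. A step of size one takes the maximum of two affine functions of $p$ and the earlier signals. A step of size $s$ returns the solution of $s$ linear inequalities whose matrix is fixed and whose right-hand sides are affine in $p$ and the earlier signals. That solution must exist and be unique for every $p\in\mathcal D$.

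Affine combinations are free, so minima and absolute values also have size one. By Hoffman's bound, all signals are bounded on $\mathcal D$.

The first lemma uses a hierarchy of weights, as in [9]. Nonsmooth penalties make the result exact.

*Lemma 1:* Let $Q$ be a positive semidefinite matrix of order $N_0$, and let a program of size $s$ compute $\vartheta(p)\in\mathbb R^{N_0}$. There is a time-invariant network with states $v=(z,\alpha)$ and at most $N_0+3s$ neurons such that, for all $p\in\mathcal D$ and $z\in[0,1]^{N_0}$,

$$\min_\alpha E(z,\alpha;p)=\tfrac12z^TQz-\vartheta(p)^Tz+E_0(p), \tag{14}$$

where $\alpha$ ranges over its unit cube and $E_0$ does not depend on $z$.

*Proof:* Let $y=(y^1,y^2,\ldots)$ be variables standing for the results of the steps, and write the output as an affine function $\vartheta(p,y)$. To a step $y^i=\max(\ell,\ell')$ assign the penalty

$$\varphi_i=(y^i-\ell)_++2(\ell-y^i)_++2(\ell'-y^i)_+.$$

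To a step of the second kind assign the sum of the violations of its inequalities. In both cases $\varphi_i=\sum_l\ell_{il}(p,y)_+$ with affine $\ell_{il}$.

If the earlier results are correct, then $\varphi_i$ exceeds its value at the correct $y^i$ by at least $\delta_i$ times the error in $y^i$. Here $\delta_i=1$ for a maximum, and Hoffman's bound supplies a constant $\delta_i>0$ in the other case.

For positive constants $K_i$, define

$$E=\tfrac12z^TQz-\min_y\Big\{\tfrac12\|y\|^2+\vartheta(p,y)^Tz+\sum_{i,l}K_i\alpha_{il}\ell_{il}(p,y)\Big\}.$$

The expression in braces equals $\frac12\|y\|^2+y^TBv+\theta(p)^Tv$ for a fixed matrix $B$ and an affine $\theta$. Thus $E=\frac12z^TQz+\frac12\|Bv\|^2-\theta(p)^Tv$, which has the form (11). By the minimax theorem,

$$\min_\alpha E=\tfrac12z^TQz-\min_y\Big\{\tfrac12\|y\|^2+\vartheta(p,y)^Tz+\sum_iK_i\varphi_i\Big\}. \tag{15}$$

Suppose that the minimizer in (15) first differs from the program at step $i$, with error $\epsilon>0$. Correct $y^i$ alone. This lowers $K_i\varphi_i$ by at least $K_i\delta_i\epsilon$. It raises the other terms by at most $C_i\epsilon$, where $C_i$ depends only on the program, the bounds on its signals, and $K_{i+1},K_{i+2},\ldots$.

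Choosing $K_i>C_i/\delta_i$, from the last step backward, gives a contradiction. Hence the minimizer consists of the correct signals for every $z$, and (14) follows. ■

A *switched inequality* is an inequality $g^Tz\le h(p)$, with $g$ fixed, together with a signal $s(p)\ge0$. It is *in force* when $s(p)>0$. An equation counts as two inequalities.

*Lemma 2:* Consider $M$ switched inequalities in $z\in[0,1]^{N_0}$ whose right-hand sides and switches are computed by a program of size $s$. Suppose that, for each $p\in\mathcal D$, those in force have a common solution. Then there is a time-invariant network with at most $N_0+2M+3s$ neurons in which the $z$-part of every energy minimizer is such a solution.

*Proof:* Let $C$ exceed all values of $|g_l^Tz-h_l(p)|$. Introduce $\xi_l,\eta_l\in[0,1]$ and consider

$$\sum_l\Big\{\tfrac12\big[g_l^Tz+C\xi_l-C\eta_l-h_l(p)\big]^2+s_l(p)\eta_l\Big\}.$$

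This function is nonnegative, and a choice of $\xi,\eta$ makes it zero exactly when $z$ satisfies the inequalities in force. Its quadratic part is fixed and positive semidefinite, and the program computes its linear part. Apply Lemma 1. ■

By rescaling, the auxiliary variables in Lemma 2 may range over any bounded intervals. The rest of this section is needed only for Theorems 4 and 5.

A *packet* is a list of signals which, for every input, has the form $(\mu,\mu\omega_0,\ldots,\mu\omega_r)$ with $\mu\ge0$ and $\omega_i\in\{0,1\}$. We call $\mu$ its *weight* and $\omega$ its *label*. The packet is *active* if $\mu>0$. Programs of polynomial size can perform the following operations.

1. *Computing.* The minimum acts on the digits as AND, and subtraction from $\mu$ acts as NOT. Hence any polynomial-time function can be applied to a label. If an integer $g$ is stored as a difference of two binary numbers, then $\mu g$ is linear in the signals.

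2. *Reweighting and joining.* If $0\le\mu'\le C\mu$ for a constant $C$, then $\mu'\omega_i=\min(\mu',C\mu\omega_i)$. In particular, two packets can be joined into one that has both labels and the smaller weight.

3. *Sharing.* Given weights $\mu_l$ and a signal $0\le\tau\le C\max_l\mu_l$, the new weights $\mu_l'=\min(C\mu_l,\tau-\sum_{i<l}\mu_i')$ sum to $\tau$.

4. *Reading signs.* For signals $f_i$, put $\mu=\min_i|f_i|$ and $\mu\omega_i=\min(\mu,(f_i)_+)$. When this packet is active, its label lists the signs of the $f_i$.

5. *Dividing.* If every active label is an integer $q=\sum_i2^i\omega_i\ge1$, the system
$$0\le t_i\le\mu\omega_i,\qquad 0\le t-t_i\le\mu-\mu\omega_i,\qquad \textstyle\sum_i2^it_i=\mu$$
has a unique solution. It has $t=\mu/q$ when $\mu>0$, and $t=0$ otherwise.

Fix an integer $\Delta\ge1$, and call an integer vector $a$ *short* if $\|a\|_1\le\Delta$. Write $z\preceq x$ if $a^Tx\ge0$ implies $a^Tz\ge0$ for all short $a$. Equivalently, $a^Tz>0$ implies $a^Tx>0$ for all short $a$.

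The next lemma is a continuous form of the decomposition of Frank and Tardos [13]. Shifted copies are used to avoid ambiguous digits, as in [14]. The principle that Boolean optimization algorithms yield exact circuits on real inputs appears in [11].

*Lemma 3:* A program of size polynomial in $d$ and $\log(2\Delta)$ computes from $x\in\mathbb R^d$ packets with weights $\mu_j$ and labels $z_j\in\mathbb Z^d$ such that

$$x=\sum_j\varepsilon_j\mu_jz_j,\qquad z_j\preceq x\ \text{ whenever }\mu_j>0, \tag{16}$$

where the signs $\varepsilon_j=\pm1$ are fixed.

*Proof:* Put $R=2^{d^2}(4\Delta)^d$ and $B=\lceil\log_2(4\Delta R)\rceil$. We first digitize the direction of a vector $e$ of signals. Let $\tau=\|e\|_\infty$. For each shift $l=0,\ldots,d$ and each coordinate $i$, form

$$f_0=2^B(e_i+\tau)+\frac{l\tau}{d+1},\qquad f_h=|f_{h-1}|-2^{B+2-h}\tau,\quad h=1,\ldots,B+2.$$

For each $l$, read the signs of these numbers, over all $i$ and $h$, into one packet. If $\tau=0$, all weights vanish, so suppose $\tau>0$.

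By induction, $|f_h|\le2^{B+2-h}\tau$. The signs therefore determine an integer within distance one of $f_0/\tau$. Hence they determine a rational vector $\hat e$ with $\|\hat e-e/\tau\|_\infty\le2^{-B}$.

All $f_h$ have the same distance from $\tau\mathbb Z$. For each $i$, this distance is below $\tau/(2d+2)$ for at most one $l$. Thus some packet has weight at least $\tau/(2d+2)$, and sharing makes the weights sum to $\tau$.

For rational $\hat e$ and $0<\epsilon<1$, the algorithm of [15, Prop. 1.39] finds in polynomial time an integer $q$ and $g\in\mathbb Z^d$ with $1\le q\le2^{d(d+1)/4}\epsilon^{-d}$ and $\|q\hat e-g\|_\infty\le\epsilon$. Apply it to each label with $\epsilon=1/(4\Delta)$, and divide the weight by $q$. The new weights $\lambda_l$ satisfy $\sum_l\lambda_lq_l=\tau$, and every active label satisfies

$$\|q_le/\tau-g_l\|_\infty\le\frac1{2\Delta},\qquad \|g_l\|_\infty\le q_l\le R. \tag{17}$$

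Consequently, for short $a$,

$$a^Tg_l>0\quad\Longrightarrow\quad a^Te\ge\tau/(2R). \tag{18}$$

The remainder $e-\sum_l\lambda_lg_l=\sum_l\lambda_l(q_le/\tau-g_l)$ has maximum norm at most $\tau$. By (17) and integrality, it vanishes in every coordinate where $e_i\in\{0,\pm\tau\}$. Its support is thus smaller than that of $e$.

Starting from $e^1=x$ and repeating $d$ times gives vectors $e^j$ with norms $\tau_1\ge\tau_2\ge\cdots$ and

$$x=e^j+\sum_{i<j}\sum_l\lambda_{il}g_{il},\qquad e^{d+1}=0. \tag{19}$$

It remains to make the labels agree in sign with $x$ itself. Put

$$K=d(d+1),\qquad M=2K\Delta R,\qquad \delta=1/(4K^2\Delta R^2).$$

Fix $j$. For each $s=1,\ldots,K$, read into one packet the signs of $\tau_j$ and of all $\lambda_{il}-s\delta\tau_j$ with $i<j$. There are fewer than $K$ such $\lambda_{il}$, and each is at distance less than $\delta\tau_j/2$ from at most one of the numbers $s\delta\tau_j$. Hence one of these packets has weight at least $\delta\tau_j/2$.

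The label of an active packet specifies the set

$$I=\{(i,l):i<j,\ \lambda_{il}>s\delta\tau_j\}.$$

Its weight is at most $\lambda_{il}$ for every $(i,l)\in I$. Taking the minimum of the signal that indicates $(i,l)\in I$ and each digit signal of $g_{il}$ therefore copies these vectors into its label. We can now compute

$$G=\sum_{(i,l)\in I}M^{j-i}g_{il}.$$

For each $l$, join these $K$ packets with the packet of $g_{jl}$. Since $\lambda_{jl}\le\tau_j$, one joined packet has weight at least $\delta\lambda_{jl}/2$. Share the weight $\lambda_{jl}$ among them. Output each of them twice, once with label $G+g_{jl}$ and sign $+1$, and once with label $G$ and sign $-1$. By (19), the signed sum of all outputs is $x$.

Finally, let $z$ be an active output label, and let $a^Tz>0$ with $a$ short. Let $i$ be the first level at which a vector $g_{il}$ occurring in $z$ has $a^Tg_{il}\ne0$. By (18), all nonzero terms at that level have the same sign. They contribute at least $M^{j-i}$ in absolute value, while later levels contribute at most $K\Delta RM^{j-i-1}=M^{j-i}/2$. Their sign is therefore positive, and $a^Te^i\ge\tau_j/(2R)$.

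By the choice of $i$, each nonzero term of $a^T(x-e^i)$ in (19) has its index outside $I$, so its weight is at most $K\delta\tau_j$. These terms total at most $K^2\delta\tau_j\Delta R=\tau_j/(4R)$ in absolute value. Hence $a^Tx>0$. ■

## V. Asymptotic Properties

This section identifies the steady state and determines where it can jump as the data vary. Let

$$D(z,v)=\sum_i\Big[z_i\ln\frac{z_i}{v_i}+(1-z_i)\ln\frac{1-z_i}{1-v_i}\Big].$$

This function is continuous and strictly convex in $z\in V$. It satisfies $D(z,v)\ge2\|z-v\|^2$ and tends to zero as $v\to z$. The first theorem uses standard Lyapunov arguments (see [16], [17]) and is included for completeness.

*Theorem 1:* Every trajectory converges to a point $\bar v$ that minimizes $\psi(p)^Tv$ over $S(p)$. If the network is time-invariant, then $\bar v$ is the minimizer of $D(\cdot,v(0))$ over $S(p)$, and the steady states obtained from all initial states are dense in $S(p)$.

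*Proof:* Fix $p$. Let $S^*$ be the set of minimizers of $\psi^Tv$ over $S$, let $z\in S^*$, and put $F(v)=E(v)-E(z)$. By (12), both $\|W(v-z)\|$ and $|\sigma^T(v-z)|$ are $O(\sqrt{F(v)})$ on $V$. Hoffman's bound, applied to $S$ and to $S^*$, gives

$$\psi^T(v-z)\ge-C_1\sqrt{F(v)},\qquad \operatorname{dist}(v,S^*)\le C_2\big[\sqrt{F(v)}+(\psi^T(v-z))_+\big].$$

Thus $\psi^T(v-z)\ge\delta\operatorname{dist}(v,S^*)-C_3\sqrt{F(v)}$ for some $\delta>0$. Completing the square, we obtain for all $v\in V$ and $\beta>0$

$$F(v)+\beta\psi^T(v-z)\ge\delta\beta\operatorname{dist}(v,S^*)-C\beta^2. \tag{20}$$

By (9), (10), and the convexity of $E$,

$$\frac d{dt}D(z,v)=(v-z)^T\dot u\le-\delta\beta(t)\operatorname{dist}(v,S^*)+C\beta(t)^2.$$

Since $\beta^2$ is integrable, $D(z,v(t))$ converges for every $z\in S^*$. Since $\beta$ is not integrable, $v(t)$ has a cluster point $\bar v\in S^*$. The limit of $D(\bar v,v(t))$ is then zero, so $v(t)\to\bar v$.

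If $\psi=0$, then (13) gives $(z-\bar v)^T\dot u=0$ for every $z\in S$. Hence $D(z,v(t))-D(\bar v,v(t))$ is constant, and

$$D(z,v(0))-D(\bar v,v(0))=\lim_{t\to\infty}D(z,v(t))\ge2\|z-\bar v\|^2.$$

This proves the minimizing property. It also shows that $\bar v\to z$ as $v(0)\to z$. ■

Let $T(p)=\{i:\sigma_i(p)=0\}$ be the set of neurons that receive no net drive at the energy minimum.

*Theorem 2:* Fix a time-invariant network and an initial state. To each $T\subseteq\{1,\ldots,N\}$ one can assign a finite set $\mathcal H_T$ of hyperplanes in data space such that, whenever $T(p_0)=T$:

(a) every member of $\mathcal H_T$ contains $p_0$;

(b) in some neighborhood of $p_0$, the steady state $\bar v(p)$ is continuous at every point that lies on no member of $\mathcal H_T$.

*Proof:* Consider the subspace of vectors in $\ker W$ that are supported in $T$. Its nonzero vectors of minimal support are called *elementary*. Up to scaling, there are finitely many. Every vector of the subspace is a sum of elementary vectors whose nonzero entries agree with it in sign [18].

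Let $\mathcal H_T$ consist of the hyperplanes $\{p:\kappa^T\theta(p)=0\}$, where $\kappa$ is elementary and $\kappa^T\theta(\cdot)$ is not constant. Symmetry of $W$ gives $\kappa^T\theta(p_0)=\kappa^T\sigma(p_0)=0$, which proves (a).

For $p$ near $p_0$, the signs of $\sigma_i(p)$ with $i\notin T$ do not change. The corresponding coordinates of all minimizers stay fixed at zero or one. Let $P(p)$ be the set of $v\in V$ with these fixed coordinates and with

$$Wv=\sigma(p)-\theta(p). \tag{21}$$

It contains $S(p)$, and $v^TWv$ is constant on it. Therefore $S(p)$ is the set of maximizers of $\theta(p)^Tv$ over $P(p)$.

By the decomposition just quoted, a point of $P(p)$ maximizes a linear function exactly when no elementary vector is both a feasible and an improving direction there. Now let $p$ lie on no member of $\mathcal H_T$. For $p'$ near $p$, every $\kappa^T\theta(p')$ has the same sign as $\kappa^T\theta(p)$. Thus $S(p')$ is also the set of maximizers of the *fixed* function $\theta(p)^Tv$ over $P(p')$.

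The right-hand side of (21) is continuous, so $S(p')\to S(p)$ in the Hausdorff metric. By Theorem 1, the steady state is the unique minimizer over this set of a fixed continuous function. Hence $\bar v(p')\to\bar v(p)$. ■

## VI. Complexity Results

*Theorem 3:* The smallest exact time-invariant network for the quantile family (4)–(6) has $\Theta(n^2)$ neurons. Every such network satisfies

$$N\ge\log_2\binom{2^k-2}{k}\ge k(k-1-\log_2k)=(1-o(1))\frac{n^2}{16}. \tag{22}$$

The bound (22) holds even if the network is started from only one fixed initial state and the solution is read through an arbitrary continuous function of $\bar v$ and $p$.

*Proof:* We begin with the lower bound. For each integer vector $g$ with $1\le g_1<\cdots<g_k\le2^k-2$, let $p_g$ be the data point with $\gamma=g$ and all $b_i=\frac12$. We show that $T(p_g)$ determines $g$.

Fix $j$ and write $g_j=\sum_{i=1}^k2^{i-1}\omega_i$ in binary. Consider data near $p_g$ that satisfy $\gamma_j=g_j$ and

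$$b_i<\tfrac12\ \text{ if }\omega_i=1,\qquad b_i>\tfrac12\ \text{ if }\omega_i=0,\qquad r_1>\cdots>r_j>\tfrac12>r_{j+1}>\cdots>r_k.$$

These points are interior to $\mathcal D_k$. In every small open ball about $p_g$, they form a nonempty relatively open subset of the hyperplane $H_j=\{\gamma_j=g_j\}$.

At such a point, put $\epsilon=\min_{i\le2k}|b_i-\frac12|$, and vary only $\gamma_j$. By (8), the slope of $\phi$ on $(\frac12-\epsilon,\frac12+\epsilon)$ is $g_j-\gamma_j$. An arbitrarily small decrease of $\gamma_j$ forces $x_0\le\frac12-\epsilon$, and an arbitrarily small increase forces $x_0\ge\frac12+\epsilon$. The steady state is therefore discontinuous at each of these points.

Finitely many other hyperplanes cannot cover a relatively open subset of $H_j$. Hence Theorem 2(b) gives $H_j\in\mathcal H_{T(p_g)}$ for every $j$. If $T(p_{g'})=T(p_g)$, then Theorem 2(a) puts $p_{g'}$ on every $H_j$, so $g'=g$. There are only $2^N$ sets of neurons, and (22) follows.

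For the upper bound, define

$$\ell(g)=\min\{f\ge0:m(f)\ge g\},\qquad g=0,\ldots,2^k-1.$$

This function is nondecreasing. Let $[L^*,U^*]$ be the interval of minimizers of $\phi$. Its endpoints are the first points at which $\phi'\ge0$ and $\phi'>0$, respectively. With $r_{k+1}=0$, (8) gives

$$L^*=\max_{1\le j\le k}\min\{r_j,\ell(\lceil\gamma_j\rceil)\},\qquad U^*=\min_{0\le j\le k}\max\{r_{j+1},\ell(\lfloor\gamma_j\rfloor+1)\}. \tag{23}$$

A program of size $O(k)$ computes $\ell(g)$ from $b$ and an integer $g$. The leading binary digit of $g$ is $\omega_k=\min\{1,(g-2^{k-1}+1)_+\}$, and the others are found by subtracting and repeating. Comparing $m(f)$ with $g$ digit by digit shows that $\ell(g)=t_k$, where

$$t_0=0,\qquad t_i=\operatorname{median}(t_{i-1},b_i,\omega_i).$$

Indeed, this median is $\max(t_{i-1},b_i)$ when $\omega_i=1$ and $\min(t_{i-1},b_i)$ when $\omega_i=0$. Let $\Lambda(\gamma)$ be the output of the same program on a real argument $\gamma$. It is Lipschitz in $\gamma$, with a constant $C$ independent of $b$.

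For $e=0,1$, put $d_e(\gamma)=\operatorname{dist}(\gamma,e+2\mathbb Z)$. On $[0,2^k]$ this function also has a program of size $O(k)$. Start from $t=\gamma-e$, apply $t\mapsto\big||t|-2^i\big|$ for $i=k,\ldots,1$, and return $\min(t,2-t)$.

Now let $0\le\gamma\le2^k-\frac32$. The switch $(\frac12-d_e(\gamma+\frac12))_+$ is positive exactly when $\gamma$ is not an integer and $\lceil\gamma\rceil\equiv e\pmod2$. In that case,

$$\Lambda(\gamma+d_e(\gamma))=\ell(\lceil\gamma\rceil)=\ell(\lfloor\gamma\rfloor+1). \tag{24}$$

Comparison with the nearest integer, rounding ties down, also gives

$$\Lambda(\gamma)-C\operatorname{dist}(\gamma,\mathbb Z)\le\ell(\lceil\gamma\rceil),\qquad \Lambda(\gamma+1)+C\operatorname{dist}(\gamma,\mathbb Z)\ge\ell(\lfloor\gamma\rfloor+1). \tag{25}$$

Both are equalities at integers. We give the two estimates in (25) the constant switch one.

Substitute (24) and (25) into the individual terms of (23). This yields $O(k)$ switched estimates $L$ and $U$, computed by a program of size $O(k^2)$. Those whose switches are positive satisfy $L\le L^*$ and $U\ge U^*$, with equality for at least one of each kind.

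Impose (5) permanently. For each estimate, use its switch to impose, for all $i\le2k$,

$$x_0\ge L,\quad x_i^-\le(b_i-L)_+,\qquad\text{or}\qquad x_0\le U,\quad x_i^+\le(U-b_i)_+,$$

according to its kind. Every point (7) with $f\in[L^*,U^*]$ satisfies the inequalities in force.

Conversely, a solution has $x_0\in[L^*,U^*]$. Each $b_i$ is a breakpoint of $\phi$, so $b_i\le L^*$ or $b_i\ge U^*$. Hence $x_i^-=0$ or $x_i^+=0$, and the solution is an optimal point of the form (7). There are $O(k^2)$ inequalities, so Lemma 2 and Theorem 1 give an exact network with $O(k^2)$ neurons. ■

After the costs are divided by $2^k$, the bound (22) applies equally to the constraints (5) with all data $b\in[0,1]^{2k}$ and $c\in[0,1]^n$. The next theorem shows that such lower bounds cannot be made superpolynomial for explicitly given integer matrices.

*Theorem 4:* Let $A$ be an integer matrix with $n$ columns and entries of absolute value at most $2^L$. Every family (1)–(3) with this matrix and bounded feasible data has an exact time-invariant network whose number of neurons is bounded by a fixed polynomial in $n$ and $L$.

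*Proof:* Delete dependent rows and add the slack variables $1-x_i$. This gives a program in standard form with $2n$ variables and full row rank. We again denote its data by $A,b,c$, and we denote its optimal value by $h(b,c)$.

By Cramer's rule, a basis is primal feasible exactly when certain inequalities $a^Tb\ge0$ hold, and dual feasible exactly when certain inequalities $a^Tc\ge0$ hold. All these vectors $a$ are short for some $\Delta$ with $\log\Delta$ polynomial in $n$ and $L$. Apply Lemma 3 twice to obtain

$$b=\sum_j\varepsilon_j\mu_jb^j,\qquad c=\sum_l\varepsilon_l'\nu_lc^l.$$

Let $B$ be a basis that is primal and dual feasible for $(b,c)$, with basic solution $x^*$. Active labels satisfy $b^j\preceq b$ and $c^l\preceq c$. The same basis is therefore optimal for every active pair $(b^j,c^l)$. For every active $l$, summation over the active $j$ gives

$$\sum_j\varepsilon_j\mu_jh(b^j,c^l)=\sum_j\varepsilon_j\mu_j(c_B^l)^TA_B^{-1}b^j=(c^l)^Tx^*. \tag{26}$$

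Join the packets $j$ and $l$. From the joint label compute integers $P_{jl}$ and $Q_{jl}\ge1$ with $h(b^j,c^l)=P_{jl}/Q_{jl}$, which takes polynomial time [19]. Let $M$ bound the absolute values of all these fractions.

Impose on $x\in[0,1]^{2n}$ and on auxiliary variables $t_{jl}$ the conditions

$$\begin{aligned}
&Ax=b,\quad |t_{jl}|\le M\mu_j &&\text{always},\\
&Q_{jl}t_{jl}=P_{jl}\mu_j &&\text{if $j$ and $l$ are active},\\
&(c^l)^Tx=\textstyle\sum_j\varepsilon_jt_{jl} &&\text{if $l$ is active}.
\end{aligned} \tag{27}$$

The coefficients of the last two lines are stored in labels, but they can be made fixed. Expand them in binary. Replace each product of a digit $\omega$ and a variable or signal $t$ by a new variable $t'$. If the packet has weight $\mu$, switch $t'=t$ by $\mu\omega$, switch $t'=0$ by $\mu-\mu\omega$, and switch the equation itself by $\mu$. Thus (27) is a system of polynomially many switched inequalities in bounded variables.

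By (26), a feasible $x$ extends to a solution of (27) exactly when $(c^l)^Tx=(c^l)^Tx^*$ for all active $l$. The point $x^*$ has this property. Since $c$ is a linear combination of the active $c^l$, every such $x$ has $c^Tx=c^Tx^*$. Lemma 2 and Theorem 1 complete the proof. ■

As a final example, let $q\ge4$ be even and $n=\binom q2$. Let $X\subset[0,1]^n$ be the convex hull of the perfect matchings of the complete graph on $q$ vertices. Consider minimizing $c^Tx$ over $X$, with data $c\in[-1,1]^n$. Exactness is defined as in Section III, so it covers every initial state and costs with tied optima.

*Theorem 5:* This problem has an exact network with a decaying threshold and $q^{O(1)}$ neurons. Every exact time-invariant network for it has $2^{\Omega(q)}$ neurons.

*Proof:* Consider an exact time-invariant network. By the density statement of Theorem 1, the first $n$ coordinates of every point of $S(c)$ are optimal. In particular, $S(0)$ projects into $X$.

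For a vertex $x$ of $X$, choose costs $c$ for which it is the unique optimum. A cluster point of points of $S(\epsilon c)$, as $\epsilon\downarrow0$, lies in $S(0)$ and projects to $x$. Hence $S(0)$ projects onto $X$. By (13), it has at most $2N$ facets. Rothvoss [20] proves that every polytope projecting onto $X$ has $2^{\Omega(q)}$ facets, which gives the lower bound.

For the construction, let $h_i^0(c)$ and $h_i^1(c)$ be the least costs of a perfect matching that avoids edge $i$ and that contains it, respectively. Each such function $h$ has a program of polynomial size, as also follows from [11]. Indeed, apply Lemma 3 to $c$ with $\Delta=q$. The difference of two perfect matchings is short, so a matching attaining $h(c)$ attains $h(z_j)$ for every active label. Thus $h(c)=\sum_j\varepsilon_j\mu_jh(z_j)$, and the integers $h(z_j)$ are computable in polynomial time [21].

Apply Lemma 1 on $[-2,2]^n$ with $Q=0$ and $\vartheta_i=h_i^0-h_i^1$. Feed the resulting network the costs $c+\beta(t)\rho$, where $\rho_i=2^{-i}$. Its threshold then has the form $\theta(c)-\beta(t)\psi$. By Theorem 1, it has a steady state $\bar v$, whose first $n$ coordinates we denote by $\bar x$.

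Let $x^*$ be the matching that minimizes $\rho^Tx$ among the optima for $c$. For all small $\beta>0$, it is cheaper than every other matching under $c+\beta\rho$ by at least $2^{-n}\beta$. Hence $\vartheta_i\ge2^{-n}\beta$ where $x_i^*=1$, and $\vartheta_i\le-2^{-n}\beta$ elsewhere. Equations (14) and (20) now give

$$2^{-n}\beta\,\|\bar x-x^*\|_1\le E(\bar v;c+\beta\rho)-\min_{v\in V}E(v;c+\beta\rho)\le C\beta^2.$$

Letting $\beta\downarrow0$ yields $\bar x=x^*$. ■

The two separations have different causes. In Theorem 5, the decaying term breaks ties, and the lower bound uses both the tied cost $c=0$ and the freedom of the initial state. The proof of (22) uses neither tied instances nor more than one initial state. It rests only on the jumps of the solution as costs and right-hand sides vary together.

## VII. Conclusions

The cost of removing the decaying threshold has been analyzed for sigmoid networks with fixed symmetric negative semidefinite weights and affine inputs. For the quantile family, the number of neurons needed for exact solutions has been shown to rise from $n$ to $\Theta(n^2)$. For any integer constraint matrix with bounded feasible data, polynomially many neurons have been shown to suffice. For perfect matching, with all ties and initial states admitted, the increase is exponential.

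The constructions use widely spread weights and are not proposed as practical circuits. The lower bounds concern exact solutions only. It remains open whether some explicitly given family needs more than quadratically many neurons, and whether the quadratic bound survives for indefinite symmetric weights.
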